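# Identifying Signal and Noise in Drift Models on Complex Projective Space and on Shape Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated ENDOR measurements and samples of landmark configurations both show a noisy signal through a drifting similarity transformation. When the noise drifts with the signal, this is Goodall's Gaussian perturbation model, in which the covariance is customarily restricted because of doubts about identifiability. We study the model with no restriction on the drift or on the positive definite covariance. On complex projective space we determine all pairs of parameters with the same shape distribution: the mean is always identifiable, and the covariance is identifiable up to one explicit sign ambiguity. In every dimension, with four or more landmarks, the shape distribution determines the mean and the entire covariance up to a similarity, for all covariances outside an explicit proper algebraic set. We also find the local minimax rates for small noise level $\sigma$ and sample size $B$. In the plane the mean can be estimated at the drift-free rate $\sigma/\sqrt B$. In space the optimal rate is $\sigma/\sqrt B+\min(\sigma^2,1/\sqrt B)$.

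## 1 Introduction

Electron-nuclear double resonance (ENDOR) spectroscopy obtains structural information on biomolecules from many repetitions of a weak complex-valued signal, whose amplitude and phase drift during the experiment. The drift model of [PEH+21] accounts for this by one unknown complex factor per batch, so that the signal becomes a point of complex projective space. Wiechers et al. [WZB+23] proved strong consistency and a central limit theorem (CLT) for known noise covariance. They also identified two obstacles: the profile likelihood does not estimate signal and covariance jointly in a consistent way, and at 94 GHz much of the noise rotates and scales with the drifting echo. The first obstacle was removed in [PJPH26] for noise that does not drift and is independent across frequencies, with one common $2\times2$ covariance.

Taken together, the two obstacles raise a more basic question. *If the noise drifts with the signal and nothing is assumed about its covariance, can signal and noise be recovered at all?*

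This is also a foundational question of statistical shape analysis, because the model in question is the perturbation model of Goodall [Goo91]. Procrustes means are in general inconsistent for it [Lel93, KM97, Huc11, MHP17]. Lele [Lel93] gave moment estimators for covariances of Kronecker form, and Lele and McCulloch [LM02] showed that only invariant functions of the parameters can be identifiable. The planar shape density for a general covariance is due to Dryden and Mardia [DM91]; see [GM93] for distribution theory in higher dimensions. In likelihood inference the covariance is usually constrained, since its components along the rotation and scale directions are regarded as not estimable in practice; see [KW10]. To our knowledge, it has not been determined whether the unrestricted model is identifiable.

We answer this in two steps.

Firstly, we show that shapes alone determine the model. Theorem 3.1 is a complete classification in the plane. Theorem 4.2 covers every dimension, under an explicit condition that holds for almost all covariances. In particular, the variability along the directions that are removed in passing to shapes is identifiable. The proof evaluates the shape density at collinear configurations and continues it to a complex plane curve. It then uses Dixon's correspondence between symmetric determinants and line bundles [Dix02, Bea00] and a resolution due to Józefiak [Józ78]. Strong consistency and a CLT under arbitrary drift follow.

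Secondly, we quantify the cost. Theorem 5.2 gives matching upper and lower bounds for the mean and for each block of the covariance. The blocks become estimable at sample sizes of order $1$, $\sigma^{-2}$ and $\sigma^{-4}$, which explains why part of the covariance appears inestimable in practice. The slowest block does not affect the mean in the plane, but it limits every estimator of the mean in space.

### 1.1 Configurations, Contrasts and Shapes

After removing translations by a Helmert sub-matrix, $k+1$ landmarks in $\mathbb R^m$, $m\ge2$, form a matrix $x\in\mathbb R^{k\times m}$. We use $\langle x,y\rangle=\operatorname{tr}x^Ty$ and its norm $|\cdot|$. The similarity group $G=\mathbb R_{>0}\times O(m)$ acts from the right. The *shape* of $x\neq0$ is its orbit, encoded by
$$\pi(x)=xx^T/|x|^2 .$$
In Section 3 we identify $\mathbb R^{k\times2}$ with $\mathbb C^k$ and use the oriented shape $[x]\in\mathbb CP^{k-1}$.

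For a symmetric operator $P$ on $\mathbb R^{k\times m}$ and *contrasts* $u,v\in\mathbb R^k$, define $m\times m$ matrices by
$$w^TP(u,v)\tilde w=\langle uw^T,P(v\tilde w^T)\rangle,\qquad P(u)=P(u,u).$$
Thus $P(u,v)^T=P(v,u)$. If $X$ has covariance $\Sigma$, then $\Sigma(u,v)=\operatorname{Cov}(X^Tu,X^Tv)$. Polynomials are extended to complex arguments without conjugation.

## 2 The Drift Model with Co-Drifting Noise

**Definition 2.1 (Co-Drifting Noise Model).** The observations are
$$Y_b=X_b\,g_b,\qquad X_b\overset{i.i.d.}{\sim}\mathcal N(\mu,\Sigma),\qquad b=1,\dots,B,$$
where $0\ne\mu\in\mathbb R^{k\times m}$ and $\Sigma$ is any positive definite operator on $\mathbb R^{k\times m}$. The drift $g_1,g_2,\ldots\in G$ is arbitrary. It may be deterministic, or random and dependent on the noise.

The shapes $\pi(Y_b)=\pi(X_b)$ are i.i.d. whatever the drift. A fixed similarity can be absorbed into the drift, so the law of $X$ is at best identifiable up to $X\mapsto Xg$.

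Throughout, $X\sim\mathcal N(\mu,\Sigma)$ has density $\varphi$. A competitor $X'$ is any Gaussian matrix with positive definite covariance, and primes denote its associated quantities.

**Remark 2.2.** In ENDOR, $m=2$, the landmarks are the frequencies, $\mu$ is the signal and $g_b$ is multiplication by a complex number $\phi_b$. The phase noise of [WZB+23] is proportional to the echo $\psi_b$, so it co-drifts when $\psi_b$ is proportional to $\phi_b$. Independent Gaussian receiver noise with known covariance may be added to $Y_b$ without affecting the identifiability results, since its characteristic function can be divided out.

Some exceptions to identifiability are unavoidable.

**Example 2.3 (Twins).** Let a scalar $\tau$ and an antisymmetric $m\times m$ matrix $\Omega$ be jointly Gaussian with mean $(1,0)$. Let $Z$ be an independent standard Gaussian matrix, let $\mu$ have rank $m$, and put
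$$X_\pm=\mu(\tau I\pm\Omega)+Z .$$
The Cayley transform $g=(\tau I+\Omega)^{-1}(\tau I-\Omega)$ is a rotation independent of $Z$. Hence $X_+g\overset d=X_-$, and the two models produce identically distributed data under uniformly random rotations. If $\tau$ and $\Omega$ are correlated, the two covariances differ. No similarity relates the models, because only the identity fixes $\mu$.

## 3 Identifiability on Complex Projective Space

In the plane, the sign change of Example 2.3 is the only ambiguity. A random vector $Z\in\mathbb C^k$ is *circular* if $e^{it}Z\overset d=Z$ for all real $t$. Gaussian always means Gaussian as a real vector.

**Theorem 3.1.** Let $m=2$ and $k\ge2$. Then $[X]\overset d=[X']$ if and only if, for some $\lambda\in\mathbb C\setminus\{0\}$, one of the following holds:

1. $\lambda X'\overset d=X$;
2. $X\overset d=\zeta\mu+Z$ and $\lambda X'\overset d=\bar\zeta\mu+Z$, where $\zeta\in\mathbb C$ is Gaussian with mean $1$ and $Z$ is an independent circular Gaussian vector.

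*Proof.* Sufficiency of the second case follows on multiplying by $\bar\zeta/\zeta$. For necessity, write
$$\varphi(z)\propto\exp\big(-a(z)+\operatorname{Re}b(z)+2\operatorname{Re}l(z)\big).$$
Here $a$ is a Hermitian form, $b$ is a complex quadratic form with $|b|<a$ off the origin, and $l\neq0$ is complex linear. As in [DM91], the density of $[X]$ is, up to a universal factor,
$$\int_{\mathbb C}|c|^{2k-2}\varphi(cz)\,dc=\Delta^{-1/2}e^{E}\,W,\qquad \Delta=a^2-|b|^2,\qquad E=\frac{a|l|^2+\operatorname{Re}(\bar b\,l^2)}{\Delta}.$$
The function $W>0$ is a constant times a Gaussian moment of even order, so it is rational in the real coordinates of $z$.

By homogeneity this expression agrees with the primed one for all $z\ne0$. Hence $e^{2(E-E')}$ is rational, and $E-E'$ is constant by Lemma A.1. The function $E$ is nonnegative and vanishes exactly on $\ker l\ne\{0\}$, and likewise for $E'$. Therefore $E=E'$ and $\ker l=\ker l'$. After multiplying $X'$ by a scalar, we have $l'=l$. Moreover,
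$$(\Delta/\Delta')^{1/2}\ \text{ is rational.}\tag{1}$$
Expanding $E$ to second order at nonzero points of $\ker l$ determines $a/\Delta$ and $b/\Delta$ there, and hence $1/\Delta$. So $a=a'$ and $b=b'$ on $\ker l$.

Now restrict to the affine hyperplane $l=1$, and put $p=a-\operatorname{Re}b$, $r=a+\operatorname{Re}b$ and $s=\operatorname{Im}b$. Then $\Delta=pr-s^2$, and $1/E=1/E'$ reads
$$p-s^2/r=p'-s'^2/r' .\tag{2}$$
The quadratic polynomials $r$ and $r'$ have no real zeros, so they are irreducible over $\mathbb R$. They have the same positive definite leading part, so they are equal as soon as they are proportional. They divide no nonzero harmonic polynomial of degree at most two, and $s$ and $s'$ are such harmonic polynomials or zero.

Suppose $s\neq0$. The left side of (2) then has reduced denominator $r$, so $r'=r$ and $r$ divides $(s-s')(s+s')$. This gives $s'=\pm s$ and $p'=p$. On the hyperplane we therefore have $a'=a$, and either $b'=b$ or $b'=\bar b$. The first alternative is case 1, by homogeneity. In the second, $b$ is both holomorphic and antiholomorphic on the hyperplane, hence constant there. Thus $b=\beta l^2$ and $b'=\bar\beta l^2$ on $\mathbb C^k$.

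Suppose $s=0$. Then (2) forces $s'=0$ and $p'=p$. Now $\Delta/\Delta'=r/r'$, so (1) gives $r=r'$. This is case 1 again.

It remains to interpret $a'=a$, $b=\beta l^2$, $b'=\bar\beta l^2$. Choose $v$ with $l(v)=1$ that is $a$-orthogonal to $\ker l$. The densities factorize, and
$$X\overset d=\zeta_1v+Z,\qquad X'\overset d=\bar\zeta_1v+Z,$$
with $Z\in\ker l$ circular and independent of $\zeta_1$. Taking $\zeta=\zeta_1/\mathbb E\zeta_1$ and $\lambda=\mathbb E\zeta_1/\mathbb E\bar\zeta_1$ gives case 2. ∎

**Corollary 3.2.** Up to a common complex rescaling of $X$, the law of $[X]$ always determines $\mu$ and $C=\mathbb E(X-\mu)(X-\mu)^*$. It also determines $R=\mathbb E(X-\mu)(X-\mu)^T$, unless $R=\gamma\mu\mu^T$ with $\gamma\notin\mathbb R$. In that case there is exactly one alternative, namely $\bar\gamma\mu\mu^T$.

*Proof.* In case 2 both vectors have the same $\mu$ and $C$, and $R=\gamma\mu\mu^T$ with $\gamma=\mathbb E(\zeta-1)^2$. Conversely, let $R=\gamma\mu\mu^T$. Put $\zeta=\mu^*C^{-1}X/\mu^*C^{-1}\mu$ and $Z=X-\zeta\mu$. Then $\mathbb EZ$, $\mathbb EZZ^T$, $\mathbb EZ\zeta$ and $\mathbb EZ\bar\zeta$ all vanish, so $X$ has the form in case 2. ∎

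For ENDOR, this means that the signal is identifiable under every positive definite covariance. All that can be lost is the sign of the correlation between an amplitude fluctuation and a phase fluctuation common to all frequencies.

## 4 Identifiability in Arbitrary Dimension

For $m\ge3$ the orbits are curved, and the shape density is no longer a Gaussian integral. It is still one at collinear configurations, and an infinitesimal neighbourhood of these turns out to suffice.

**Definition 4.1 (Regular Covariance).** Let $k\ge3$. The covariance $\Sigma$ is *regular* if the following two conditions hold.

- **(R1)** For some $U\in\mathbb R^{k\times3}$ of rank three, the inverse covariance $P$ of $U^TX$ defines a smooth plane curve $\det P(u)=0$. That is, the gradient of $\det P(u)$ has no zero in $\mathbb C^3\setminus\{0\}$.
- **(R2)** For some $u,v\in\mathbb R^k$, only scalar matrices commute with both $\Sigma(u)$ and $\Sigma(v)$.

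By Lemma A.2, the non-regular covariances form a proper algebraic subset.

**Theorem 4.2.** Let $m\ge2$, $k\ge3$ and $\mu\ne0$, and let $\Sigma$ be regular. Then $\pi(X')\overset d=\pi(X)$ if and only if $X'\overset d=Xg$ for some $g\in G$.

The competitor $X'$ need not be regular. Only necessity requires proof.

### 4.1 Collinear shapes

Until the end of the proof of Lemma 4.5, assume that $k=3$, that (R1) holds with $U=I$, that $\mu\ne0$, and that $\pi(X')\overset d=\pi(X)$. Write
$$\varphi(x)=c_0\exp\big(\langle\nu,x\rangle-\tfrac12\langle x,Px\rangle\big),\qquad P=\Sigma^{-1},\quad\nu=P\mu .$$
Put $\nu(u)=\nu^Tu$, and define the following forms in $u$:
$$D=\det P(u),\qquad A=\operatorname{adj}P(u),\qquad a=A\nu(u),\qquad N=\nu(u)^TA\nu(u).$$
Their degrees are $2m$, $2m-2$, $2m-1$ and $2m$.

The curve $\mathcal C=\{D=0\}\subset\mathbb CP^2$ is smooth, so $D$ is irreducible. A form of degree below $2m$ that vanishes on $\mathcal C$ is therefore zero. Since $dD=\operatorname{tr}(A\,dP)$, the matrix $A$ has rank exactly one at every point of $\mathcal C$. Its entries thus have no common zero except $u=0$, which is the hypothesis of the following published result.

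**Lemma 4.3 ([Józ78]).** Let $P$ be a symmetric $m\times m$ matrix over $\mathcal R=\mathbb C[u_1,u_2,u_3]$ whose adjugate $A$ has entries generating an ideal of height three. Then the sequence
$$0\to\operatorname{Alt}_m(\mathcal R)\xrightarrow{Z\mapsto PZ}\mathfrak{sl}_m(\mathcal R)\xrightarrow{Y\mapsto YP+PY^T}\operatorname{Sym}_m(\mathcal R)\xrightarrow{M\mapsto\operatorname{tr}(MA)}\mathcal R$$
of antisymmetric, traceless and symmetric matrices is exact.

For $g$ uniform on $O(m)$ and independent of $X$, the density of $Xg/|X|$ on the unit sphere is
$$f(x)=\int_{O(m)}\int_0^\infty r^{km-1}\varphi(rxg)\,dr\,dg.\tag{3}$$
This function is continuous, homogeneous and determined by the law of $\pi(X)$. Hence $f=f'$ at every $x\ne0$. Let $w$ be $r$ times the first row of $g$, and let $n$ be the second row. For $u\neq0$ we obtain, up to a universal factor,
$$f(ue_1^T+\varepsilon ve_2^T)=\int_{\mathbb R^m}|w|^{2m}\,\mathbb E_n\,\varphi\big(uw^T+\varepsilon|w|vn^T\big)\,dw,\tag{4}$$
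where $n$ is uniform on the unit sphere of $w^\perp$.

As a function of $w$, the weight $\varphi(uw^T)$ is proportional to the density of $\mathcal N(a/D,A/D)$. Denote expectation under this law by $\mathbb E_u$. Let $h$ be a polynomial of degree at most $d$ in $w$, with coefficients polynomial in $u$, and let $h_d$ be its part of degree $d$. Then
$$D^d\,\mathbb E_uh(w)\ \text{ is a polynomial in }u\text{ congruent to }h_d(a)\text{ modulo }D.\tag{5}$$
Indeed, in Wick's formula each covariance factor replaces two mean factors but contributes only one power of $1/D$.

**Lemma 4.4.** After applying a similarity to $X'$, we have $P'(u)=P(u)$ for all $u$, $\nu'=\nu$ and $c_0'=c_0$.

*Proof.* Since $P(u)$ has corank one along $\mathcal C$, the cokernel $\mathcal L$ in
$$0\to\mathcal O_{\mathbb CP^2}(-2)^m\xrightarrow{P(u)}\mathcal O_{\mathbb CP^2}^m\to\mathcal L\to0$$
is a line bundle on $\mathcal C$. The groups $H^0$ and $H^1$ of $\mathcal O_{\mathbb CP^2}(-2)$ vanish. Hence the images $\xi=(\xi_1,\dots,\xi_m)^T$ of the unit vectors form a basis of $H^0(\mathcal L)$. They have no common zero and satisfy $P(u)\xi=0$.

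On $\mathcal C$ we therefore have $A=\tau\xi\xi^T$ for a nowhere vanishing section $\tau$ of $\mathcal L^{-2}(2m-2)$. With $s=\xi^T\nu(u)\in H^0(\mathcal L(1))$,
$$a=\tau s\,\xi,\qquad N=\tau s^2,\qquad aa^T=NA\qquad\text{on }\mathcal C.\tag{6}$$
If $s$ were zero, then $a$ would vanish identically by degree, giving $\nu=0$. So $s\neq0$, the form $D$ does not divide $N$, and the entries of $a$ are linearly independent.

At $\varepsilon=0$, (4) gives
$$c_0D^{-1/2}e^{N/(2D)}\,\mathbb E_u|w|^{2m}=c_0'D'^{-1/2}e^{N'/(2D')}\,\mathbb E'_u|w|^{2m}.\tag{7}$$
By Lemma A.1, $N/D-N'/D'$ is constant. Thus $D$ divides $D'$, and after rescaling $X'$ we have $D'=D$. Then $N'=N$ on $\mathcal C$. As $D'=D$ is smooth, the construction above also applies to $X'$.

By (6), $s$ and $s'$ have the same divisor. We may therefore identify $\mathcal L'$ with $\mathcal L$ so that $s'=s$, and then $\tau'=\tau$. The two bases of $H^0(\mathcal L)$ are related by $\xi'=g^T\xi$ for some $g\in GL_m(\mathbb C)$. It follows that
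$$A'=g^TAg,\qquad a'=g^Ta,\tag{8}$$
first on $\mathcal C$ and then identically, by degree. The matrix $g$ is real, because $a$ and $a'$ are real and the entries of $a$ are linearly independent.

By (7), the two moments of order $2m$ are proportional. By (5) and (6), so are $(N\operatorname{tr}A')^m$ and $(N\operatorname{tr}A)^m$ on $\mathcal C$. The curve is irreducible, so $\operatorname{tr}A'=c\operatorname{tr}A$ for a constant $c$, again first on $\mathcal C$ and then identically. This says
$$\operatorname{tr}\big((gg^T-cI)A\big)=0 .$$
By Lemma 4.3, the kernel of $M\mapsto\operatorname{tr}(MA)$ contains no nonzero constant matrix. Hence $gg^T=cI$, and $c=1$ because $\det A'=D^{m-1}=\det A$.

Replacing $X'$ by $X'g^{-1}$ turns (8) into $A'=A$ and $a'=a$. This gives $P'(u)=P(u)$ and $\nu'=\nu$, and then (7) gives $c_0'=c_0$. ∎

### 4.2 Nearly collinear shapes

Collinear shapes cannot see the part of $P(u,v)$ that is antisymmetric in $(u,v)$. We recover it from the second derivative in $\varepsilon$.

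**Lemma 4.5.** With the normalization of Lemma 4.4, $P'=P$.

*Proof.* Put $K=P'-P$. Since $K(u,u)=0$, we have $K(u,v)=-K(v,u)=-K(u,v)^T$. With $b=\nu(v)-P(v,u)w$,
$$\varphi(uw^T+\varepsilon|w|vn^T)=\varphi(uw^T)\exp\big(\varepsilon|w|\,n^Tb-\tfrac12\varepsilon^2|w|^2\,n^TP(v)n\big).$$
Here $(m-1)\,\mathbb E_n(n^Tb)^2=|b|^2-(w^Tb)^2/|w|^2$, and $w^Tb'=w^Tb$ by antisymmetry. Comparing coefficients of $\varepsilon^2$ in (4) therefore yields
$$\mathbb E_u\big[|w|^{2m+2}(|b'|^2-|b|^2)\big]=0 .$$
The quadratic part of $|b'|^2-|b|^2$ in $w$ is $w^TMw$, where
$$M(u,v)=P'(u,v)P'(v,u)-P(u,v)P(v,u).$$
By (5) and (6), $N^{m+2}(\operatorname{tr}A)^{m+1}\operatorname{tr}(MA)$ vanishes on $\mathcal C$. Neither $N$ nor $\operatorname{tr}A$ is divisible by $D$, so $\operatorname{tr}(MA)$ is. It has degree $2m$ in $u$, so it equals $c(v)D(u)$. Since $M(v,v)=0$, we get $\operatorname{tr}(MA)=0$.

Apply Lemma 4.3 to each coefficient of $M$ as a polynomial in $v$. This gives
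$$M(u,v)=Y(v)P(u)+P(u)Y(v)^T,\tag{9}$$
with $Y$ traceless and quadratic in $v$. Setting $u=v$ and applying the lemma again gives $Y(v)=P(v)Z$ for a constant antisymmetric matrix $Z$.

Now differentiate (9) with respect to $u$, at $u=v$ and in a direction $d$. The result is $Y_1P(v)+P(v)Y_1^T=0$, where
$$Y_1=K(d,v)+\big(P(d,v)+P(v,d)\big)Z .$$
The matrix $Y_1$ is traceless and linear in $v$. By Lemma 4.3, nonzero homogeneous solutions have degree at least two, so $Y_1=0$. The first summand of $Y_1$ is antisymmetric in $(d,v)$ and the second is symmetric. Both therefore vanish, and $K=0$. ∎

*Proof of Theorem 4.2.* Call $U=(u_1,u_2,u_3)$ *good* if it satisfies (R1), each pair of its columns satisfies (R2), and all $\mu^Tu_i\neq0$. Good triples form a nonempty Zariski open set. The shape of $U^TX$ is a function of the shape of $X$. For each good $U$, Lemmas 4.4 and 4.5 thus provide $g_U\in G$ with $U^TX'\overset d=U^TXg_U$.

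Suppose that good triples $U$ and $\tilde U$ share two columns $u$ and $v$. The similarity $g_Ug_{\tilde U}^{-1}$ preserves $\Sigma(u)$ and $\Sigma(v)$, so it is orthogonal and commutes with both. It is therefore scalar. It also fixes $\mu^Tu\ne0$, so $g_U=g_{\tilde U}$.

A generic triple can be turned into another generic triple by exchanging one column at a time, with all intermediate triples good. Hence a single $g$ works for a dense set of triples. By continuity, $\mu'=\mu g$ and $\Sigma'(u,v)=g^T\Sigma(u,v)g$ for all $u,v$. ∎

### 4.3 Covariances that are not regular

The twins of Example 2.3 share their mean. This is always so when sizes are observed or when there are many landmarks.

**Proposition 4.6.** Let $\Sigma$ be any positive definite covariance.

1. If $X'X'^T\overset d=XX^T$, then $\mu'\mu'^T=\mu\mu^T$.
2. If $k>4m^2$ and $\pi(X')\overset d=\pi(X)$, then $\pi(\mu')=\pi(\mu)$.

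*Proof.* Put $\alpha_u=|X^Tu|^2$ and $p=\mu^Tu$. Then
$$\mathbb Ee^{-t\alpha_u/2}=\det\big(I+t\Sigma(u)\big)^{-1/2}\exp\big(-\tfrac t2\,p^T(I+t\Sigma(u))^{-1}p\big).$$
By Lemma A.1, the law of $\alpha_u$ determines the exponent up to a constant. It thus determines the derivative of the exponent at $t=0$, and hence $|\mu^Tu|^2$. This proves the first claim.

For the second we use the argument of Kotlarski [Kot67]. Call $u$ and $v$ *separated* if $\Sigma(u,v)=\Sigma'(u,v)=0$. This imposes at most $2m^2$ linear conditions on $v$. Any nonzero separated $u,v$ can therefore be completed by a nonzero $w$ separated from both. Then $\alpha_u,\alpha_v,\alpha_w$ are independent in both models.

The pair $(\log\alpha_u-\log\alpha_v,\ \log\alpha_u-\log\alpha_w)$ is a function of the shape. Its mixed cumulants are the cumulants of $\log\alpha_u$ of order at least two. The moment generating function of $\log\alpha_u$ is finite near zero, so $\alpha_u'\overset d=c_u\alpha_u$ for some $c_u>0$. The same holds for $v$, and the mean of the first coordinate gives $c_u=c_v$.

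Any two nonzero contrasts are separated from a common third one, so $c_u=c$ is constant. The first part of the proof now gives $\mu'\mu'^T=c\,\mu\mu^T$. ∎

### 4.4 Strong consistency and CLT

Let $f_\theta$ be the density (3) for $\theta=(\mu,\Sigma)$. Fix a compact neighbourhood of the true parameter. Let $\hat\theta_B$ be a measurable minimizer over it of $\sum_b\rho(Y_b,\theta)$, where $\rho(y,\theta)=-\log f_\theta(y/|y|)$. This is a generalized Fréchet mean in the sense of [WZB+23].

**Corollary 4.7.** Under the assumptions of Theorem 4.2 and for every drift, $\hat\theta_B\to\theta$ almost surely modulo $G$. For Lebesgue almost every $\theta$, the estimator is asymptotically normal at rate $\sqrt B$ in any smooth chart of the quotient by $G$.

*Proof.* The loss does not depend on the drift, and it is continuous on the product of the sphere and a compact set. The uniform strong law therefore applies. By the Kullback–Leibler inequality and Theorem 4.2, all population minimizers lie in the orbit of $\theta$. This proves consistency.

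The group $G$ acts freely and properly on the regular parameters with $\mu\neq0$, so their quotient is a manifold. The Fisher information of $f_\theta$ is real analytic in $\theta$, and thus has maximal rank on an open set of full measure. On this set, by the constant rank theorem, the fibres of $\theta\mapsto f_\theta$ have dimension equal to its nullity. By Theorem 4.2 this dimension is $\dim G$. The information is therefore nonsingular on the quotient, and [vdV98, Theorem 5.39] applies. ∎

## 5 Minimax Rates for Joint Estimation of Mean and Covariance

Now let $X\sim\mathcal N(\mu,\sigma^2\Sigma)$ with $\sigma$ small, where $(\mu,\Sigma)$ is near a fixed $(\mu_0,\Sigma_0)$ and $\mu_0$ has rank $m$. Let $\mathfrak g=\mathbb RI\oplus\mathfrak{so}(m)$ be the Lie algebra of $G$. The *vertical space* $V_\mu=\mu\mathfrak g$ consists of the rotation and scale directions, and $H_\mu=V_\mu^\perp$ is the *horizontal space*.

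We remove the common similarity by requiring $\mu\in\mu_0+H_{\mu_0}$. Using orthonormal frames of $H_\mu$ and $V_\mu$ that depend smoothly on $\mu$, we take coordinates
$$\theta=(\theta_1,\theta_2,\theta_3,\theta_4)=(\mu,\ \Sigma_{HH},\ \Sigma_{VH},\ \Sigma_{VV}).$$

**Assumption 5.1.** For a basis $\Omega_1,\dots,\Omega_d$ of $\mathfrak g$, the common complex zeros of the quadratic forms
$$q_i(h)=\langle h,(\Sigma_0h)\Omega_i\rangle,\qquad h\in H_{\mu_0},$$
have codimension $d$.

The $q_i$ then form a regular sequence. In particular, they are algebraically independent and satisfy no nontrivial relation $\sum\ell_iq_i=0$ with linear forms $\ell_i$. By Lemma A.3, for $m=2$ the assumption says that the horizontal noise is not circular. For $m=3$ and every $k\ge3$, it holds for all $\Sigma_0$ outside a proper algebraic set.

**Theorem 5.2.** Under Assumption 5.1, let $\Theta$ be a sufficiently small closed ball around $(\mu_0,\Sigma_0)$ in these coordinates. Uniformly in all $B\ge1$ and all sufficiently small $\sigma$,
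$$\inf_{\hat\theta_j}\ \sup_{\theta\in\Theta}\ \sup_{g_1,\dots,g_B\in G}\mathbb E|\hat\theta_j-\theta_j|\asymp r_j,$$
where the infimum is over all estimators based on $Y_1,\dots,Y_B$, and the rates are as follows.

| Parameter | Rate $r_j$ |
|---|---|
| $\mu$, for $m=2$ | $\sigma B^{-1/2}$ |
| $\mu$, for $m\ge3$ | $\sigma B^{-1/2}+\min(\sigma^2,B^{-1/2})$ |
| $\Sigma_{HH}$ | $B^{-1/2}$ |
| $\Sigma_{VH}$ | $\min(1,\sigma^{-1}B^{-1/2})$ |
| $\Sigma_{VV}$ | $\min(1,\sigma^{-2}B^{-1/2})$ |

One estimator, based on the first four cumulants of the shapes, attains all these rates.

### 5.1 Proof of the upper bounds

Let $C_j(\theta)$ be the $j$-th cumulant tensor of $\pi(X)$. By Lemma B.1, $C_j=\sigma^{2j-2}\Gamma_j(\theta,\sigma^2)$, with $\Gamma_j$ smooth up to $\sigma=0$.

For a linear functional $F$ of $\pi$, let $h$, $F''$ and $F'''$ denote its first three derivatives at $\mu$. The values of $\Gamma_1,\dots,\Gamma_4$ on this functional at $\sigma=0$ are
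$$F(\mu),\quad\langle h,\Sigma h\rangle,\quad3F''[\Sigma h,\Sigma h],\quad4F'''[\Sigma h,\Sigma h,\Sigma h]+12\langle F''\Sigma h,\Sigma F''\Sigma h\rangle.\tag{10}$$
The kernel of $d\pi(\mu)$ is $V_\mu$, so $h$ ranges over $H_\mu$. Consequently $\Gamma_j(\theta,0)$ depends only on $\theta_1,\dots,\theta_j$.

We claim that its derivative in $\theta_j$ is injective at $(\mu_0,\Sigma_0)$. This is clear for $j=1,2$. For the other two, differentiate the invariance relation $\langle\nabla F(x),x\Omega\rangle=0$ to obtain
$$F''[\mu\Omega,z]=-\langle h,z\Omega\rangle,\qquad\Omega\in\mathfrak g.\tag{11}$$

- A variation of $\theta_3$ changes $\Sigma h$ by $\sum\ell_i(h)\mu\Omega_i$ with linear forms $\ell_i$. To first order it changes the third expression in (10) by $-6\sum\ell_iq_i$.
- A variation $\sum c_{il}\,\mu\Omega_i\otimes\mu\Omega_l$ of $\theta_4$ changes the fourth expression by $12\sum c_{il}q_iq_l$.

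By Assumption 5.1, neither change vanishes unless the variation does. This proves the claim.

The difference $\Gamma_j(\cdot,\sigma^2)-\Gamma_j(\cdot,0)$ has Lipschitz constant $O(\sigma^2)$. Let $\delta$ denote differences between two points of a small ball $\Theta$. The claim then yields
$$|\delta\theta_j|\lesssim|\delta\Gamma_j|+\sum_{i<j}|\delta\theta_i|+\sigma^2|\delta\theta|.\tag{12}$$

Let $\hat C_j$ be the empirical cumulants of the $\pi(Y_b)$, and let $\hat\theta$ minimize
$$J(\vartheta)=\sum_{j=1}^4\sigma^{-j}|\hat C_j-C_j(\vartheta)|$$
over $\Theta$. All moments of $(\pi(X)-\pi(\mu))/\sigma$ are bounded uniformly in $\theta$ and $\sigma$. So the value $\eta=J(\theta)$ at the true parameter satisfies $\mathbb E\eta\lesssim B^{-1/2}$.

Apply (12) to $\hat\theta$ and $\theta$. Since $J(\hat\theta)\le\eta$, we have $|\delta\Gamma_j|\le2\sigma^{2-j}\eta$, and induction on $j$ gives
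$$|\delta\theta_j|\lesssim\sigma^{2-j}\eta+\sigma^2|\delta\theta| .$$
Summing over $j$ and absorbing the last term gives $|\delta\theta|\lesssim\min(1,\sigma^{-2}\eta)$ for small $\sigma$. Hence
$$|\delta\theta_j|\lesssim\sigma^{2-j}\eta+\min(\sigma^2,\eta).$$
As $\Theta$ is bounded, this proves all upper bounds except the one for the planar mean.

For $m=2$, the algebra $\mathfrak g=\mathbb C$ is closed under multiplication. By (11), $F''$ then vanishes on $V_\mu\times V_\mu$. The coefficient $\frac12\operatorname{tr}(\Sigma F'')$ of $\sigma^2$ in $\Gamma_1$ therefore does not depend on $\theta_4$, and
$$|\delta\theta_1|\lesssim\sigma\eta+\sigma^2\sum_{j\le3}|\delta\theta_j|+\sigma^4|\delta\theta|\lesssim\sigma\eta.\qquad∎$$

### 5.2 Proof of the lower bounds

We use Le Cam's two-point method. It suffices to find two parameters whose $j$-th coordinates are separated by order $r_j$, together with i.i.d. drifts, such that the laws of one observation are at Hellinger distance at most $\frac14B^{-1/2}$. The bounds $\sigma B^{-1/2}$ for $\theta_1$ and $B^{-1/2}$ for $\theta_2$ already hold in the Gaussian model without drift.

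For the others, let the drift be uniform on $SO(m)$. An observation then has density $\bar\varphi(x)=\int\varphi(xg)\,dg$. Write $\psi_1\equiv\psi_2$ if $\bar\psi_1=\bar\psi_2$. Along a path of parameters,
$$\dot\varphi=-\partial_{\dot\mu}\varphi+\tfrac12\sigma^2\operatorname{tr}(\dot\Sigma\,\nabla^2\varphi).$$
If $\dot\varphi\equiv p\varphi$ for some function $p$, the Cauchy–Schwarz inequality bounds the Fisher information of $\bar\varphi$ by $\mathbb Ep(X)^2$. The Hellinger distance along the path is then at most the integral of $(\mathbb Ep^2)^{1/2}$.

Let $\Omega$ generate the rotations of one coordinate plane. Put $v=\mu\Omega$ and $L=\langle(x-\mu)\Omega,\nabla\rangle$. The operator $\partial_v+L$ differentiates along rotations, so $\partial_v\psi\equiv-L\psi$ for every smooth $\psi$. Also $\partial_vL=L\partial_v+\partial_{v\Omega}$. For any constant direction $h$, therefore,
$$\partial_v\partial_h\varphi\equiv-L\partial_h\varphi,\qquad\partial_v^2\varphi\equiv\partial_{v\Omega}\varphi+L^2\varphi.\tag{13}$$
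Both $\sigma L\partial_h\varphi/\varphi$ and $L^2\varphi/\varphi$ are polynomials in $(x-\mu)/\sigma$ with bounded coefficients.

First keep $\mu=\mu_0$ and take $\dot\Sigma=v\otimes h+h\otimes v$ with $0\ne h\in H_{\mu_0}$. By (13), $\dot\varphi\equiv-\sigma^2L\partial_h\varphi$. At time $t$ the Hellinger distance is $O(t\sigma)$, while $\theta_3$ has moved by order $t$. Taking $t$ to be a small multiple of $r_3$ proves the bound for $\theta_3$.

Next take
$$\mu_t=\mu_0\exp(t\sigma^2\Omega^2),\qquad\dot\Sigma_t=2\,\mu_t\Omega\otimes\mu_t\Omega .$$
Then $\dot\mu=\sigma^2v\Omega$, and the first-order terms cancel:
$$\dot\varphi=-\sigma^2\partial_{v\Omega}\varphi+\sigma^2\partial_v^2\varphi\equiv\sigma^2L^2\varphi .$$
At time $t$ the Hellinger distance is $O(t\sigma^2)$. A similarity $I+O(t\sigma^2)$, whose inverse we absorb into the drift, returns $\mu_t$ to $\mu_0+H_{\mu_0}$. For small $\sigma$, the coordinate $\theta_4$ has still moved by order $t$. Taking $t$ to be a small multiple of $r_4$ proves the bound for $\theta_4$.

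Finally, if $m\ge3$, then $-\Omega^2$ is a projection of rank two and does not lie in $\mathfrak g$. The same pair of parameters therefore separates the mean shapes by order $t\sigma^2\asymp\min(\sigma^2,B^{-1/2})$. ∎

**Remark 5.3.** The plain average of the $\pi(Y_b)$ estimates $\pi(\mu)$ with error $O(\sigma B^{-1/2}+\sigma^2)$ and is in general inconsistent. In space it is nevertheless rate optimal for all $B\lesssim\sigma^{-4}$. In that range no bias correction can improve the worst-case order of the error without information on the covariance. In the plane the bias can be removed at no cost in rate.

## 6 Outlook

The planar classification is complete, but the classification for $m\ge3$ is not. Regularity is only a sufficient condition, and it excludes covariances of Kronecker form. For non-regular covariances, Proposition 4.6 identifies the mean when sizes are observed or $k>4m^2$, and Example 2.3 shows that the covariance can be ambiguous. We do not know all twins in space, or whether the bound $k>4m^2$ can be dropped. The rates at covariances that violate Assumption 5.1 also remain open. For ENDOR, the natural next step is to combine unrestricted co-drifting noise with receiver noise of unknown covariance.

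# Supplementary Information

## A Algebraic Lemmas

**Lemma A.1.** If $r$ and $e^r$ both agree with rational functions on a nonempty open subset of $\mathbb R^n$, then $r$ is constant.

*Proof.* Restrict to a line and put $R=e^r$, so that $\dot r=\dot R/R$. The derivative of a rational function has no nonzero residues. The function $\dot R/R$ has a nonzero residue at each complex zero or pole of $R$. Hence $R$ is constant. ∎

**Lemma A.2.** Conditions (R1) and (R2) are Zariski open in $\Sigma$ and the contrasts. For $k\ge3$, both hold for all $\Sigma$ outside a proper algebraic set.

*Proof.* Condition (R1) is the nonvanishing of a discriminant and (R2) is a maximal rank condition, so both are open. Condition (R2) holds if $\Sigma(u)$ is diagonal with distinct eigenvalues and $\Sigma(v)$ has no zero entry.

For (R1), note that the map $(P,u)\mapsto P(u)$ onto the complex symmetric matrices is a submersion wherever $u\neq0$. The hypersurface $\det=0$ is smooth outside the matrices of corank at least two, which have codimension three. By generic transversality, for generic $P$ the plane of the $u$ avoids these matrices and meets the rest of the hypersurface transversally. Real positive definite $P$ are Zariski dense, so some of them have this property. ∎

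**Lemma A.3.** For $m=2$, Assumption 5.1 holds if and only if the projection of the noise onto $H_{\mu_0}$ is not circular. For $m=3$ and $k\ge3$, it holds for all $\Sigma_0$ outside a proper algebraic set.

*Proof.* For $m=2$, take the basis $1,i$ of $\mathfrak g$. The form $q_1$ is positive definite in at least two variables, so it is irreducible over $\mathbb R$. The assumption therefore fails exactly when $q_2$ is a multiple of $q_1$. Since $q_2(ih)=-q_2(h)$, this means $q_2=0$, which is circularity.

For $m=3$ the condition is Zariski open, so one example suffices. By a linear change of contrasts, take $\mu_0=\binom I0$. Consider the five-dimensional subspace of $H_{\mu_0}$ whose elements have zero lower block and upper block
$$h=\begin{pmatrix}a&z&y\\z&b&x\\y&x&c\end{pmatrix},\qquad a+b+c=0.$$
Put $\beta=(x,y,z)^T$, and let $[\beta]_\times$ be its cross-product matrix. For small $\varepsilon>0$ there is a positive definite $\Sigma_0$ with $\Sigma_0h=h+\varepsilon[\beta]_\times$ on this subspace. There the four quadratic forms are $|h|^2$ and the entries of $\varepsilon h\beta$. Their common zeros satisfy
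$$ax+2yz=by+2xz=cz+2xy=a^2+b^2+c^2+2(x^2+y^2+z^2)=0 .$$

If $xyz\ne0$, eliminating $a,b,c$ shows that the first two elementary symmetric functions of $x^2,y^2,z^2$ vanish. This leaves finitely many lines.

If $xyz=0$, then two of the three variables vanish, say $y=z=0$. Either $x=0$ and $a^2+b^2+c^2=0$, or $a=0$ and $b^2+x^2=0$. Together with $a+b+c=0$, this again leaves finitely many lines.

The cone of common zeros thus has codimension four in this subspace, and hence also in the complexification of $H_{\mu_0}$. ∎

## B Cumulants for Small Noise

**Lemma B.1.** Let $X\sim\mathcal N(\mu,s\Sigma)$ with $\theta\in\Theta$. The $j$-th cumulant of $\pi(X)$ equals $s^{j-1}\Gamma_j(\theta,s)$, with $\Gamma_j$ smooth on $\Theta\times[0,1]$. For $j\le4$ the values at $s=0$ are given by (10), and the value of $\partial_s\Gamma_1(\theta,0)$ on $F$ is $\frac12\operatorname{tr}(\Sigma F'')$.

*Proof.* Let $\psi$ be a polynomial in $\pi$. Choose a smooth cutoff $\chi$ with compact support away from the origin, equal to one on a neighbourhood of all admissible means. By the heat equation, $\mathbb E(\chi\psi)(X)$ is smooth on $\Theta\times[0,1]$. The remainder $\mathbb E((1-\chi)\psi)(X)$ and all its derivatives are $O(e^{-c/s})$, because $\psi$ is bounded. All cumulants are therefore smooth, and their Taylor coefficients in $s$ can be computed from the Taylor polynomials of $F$ at $\mu$.

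By the diagram formula for cumulants of Gaussian polynomials [McC87, Chapter 3], the $j$-th cumulant of $F(X)$ is a sum over connected multigraphs on $j$ labelled vertices. Each edge carries $s\Sigma$, and each vertex of degree $d$ carries the $d$-th derivative of $F$ at $\mu$. A connected graph has at least $j-1$ edges. The cumulant thus vanishes to that order in $s$, and Taylor's theorem with integral remainder shows that $\Gamma_j$ is smooth.

The leading terms come from the labelled trees. There is one tree for $j=2$, there are three paths for $j=3$, and there are four stars and twelve paths for $j=4$. This gives (10). The formula for $\partial_s\Gamma_1$ is the heat equation at $s=0$. ∎
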